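# Multiscale Mirror Descent Learning in Continuous Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Mertikopoulos, Moustakas, Bambos and Glynn proved that online mirror descent (OMD) with noisy gradients approaches the set of Nash equilibria almost surely, provided that the game is variationally stable, its gradients are Lipschitz and the choice map is Fenchel coupling conforming. We show that a fixed average of restarted OMD copies converges almost surely to a single Nash equilibrium in every concave game that has one weighted Minty point. Payoffs may be nonsmooth, regularizers are arbitrary, and there may be a continuum of equilibria that violate the Minty inequality. The rule is uncoupled and uses one gradient sample per round. Its regret against arbitrary opponents is of order $\sqrt T$ up to a logarithmic factor, and we show that some unbounded factor is necessary. The proof rests on a deterministic inequality: every displacement of size $\delta$ in a player's action, however slow, lowers that player's regret bound by a universal multiple of $\delta^5$.**

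## I. Introduction

Regret measures how well a player does against an arbitrary environment. When that environment consists of other learners, one also wants the actions themselves to settle at a Nash equilibrium. Low regret does not ensure this, even in zero-sum games.

Zhou et al. [1] gave a sufficient condition for OMD. Let $\mathbf v$ collect the players' payoff gradients. A game is *variationally stable* if $\langle \mathbf v(\mathbf x),\mathbf x-\mathbf p\rangle\le 0$ for every profile $\mathbf x$ and every equilibrium $\mathbf p$, with equality exactly when $\mathbf x$ is an equilibrium. Their main result [1, Theorems 4 and 5] says that, in such games, the distance from the noisy OMD iterate to the equilibrium set vanishes almost surely. It also assumes that $\mathbf v$ is Lipschitz and that the choice map is conforming.

Strictness excludes games as simple as matching pennies. Later work removes strictness, but its proofs of convergence to a point typically require the inequality at *every* equilibrium, so that a Lyapunov function can be centered at a cluster point of play. We ask whether the non-strict inequality at *one* point suffices for noisy, uncoupled, no-regret learning.

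### Our Contributions

First, we prove that it does (Theorem 4, our main result). Under the feedback model and step sizes of [1], a multiscale form of OMD converges almost surely to a single Nash equilibrium whenever the game has a weighted Minty point. The gradients need not be continuous, and the choice map need not be conforming. We also bound the expected number of $\delta$-jumps of play by $O(\delta^{-5})$.

The algorithm has to be changed for this to hold: Example 1 is a polynomial game in which neither OMD nor extragradient converges. However, an arbitrarily small correction to the actions of OMD is enough (Corollary 1).

Second, we prove a regret inequality for a single player facing arbitrary feedback (Theorem 1). It implies that, when the steps taken are square summable, either the player's action converges or its step-size-weighted regret tends to $-\infty$.

Third, we show that the rule can have ordinary regret $O(\sqrt{T\log^{1+\eta}T})$ for any $\eta>0$ (Theorem 2). No rule with our convergence guarantee can improve on the order $\sqrt{T\log\log T}$ (Proposition 1).

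### Related work

The theory of [1] is developed further in [2]. Hsieh et al. [3] remove strictness by using optimistic methods, assuming exact Lipschitz gradients and the Minty inequality at every equilibrium. The closest result on noisy learning is [4], which keeps these assumptions on the game and treats unconstrained actions. Under additive noise, it proves convergence only for a method without an adversarial regret guarantee, and it leaves the constrained case open. For monotone games with noise, last-iterate rates are available together with $O(T^{3/4})$ regret [5].

With exact feedback, optimistic learning has been studied in finite games with a nonnegative sum of regrets [6]. For weighted sums, [7] proves convergence to the equilibrium set, and to a point if that set is discrete. Harmonic games are treated in [8], and [9] obtains linear rates for them under a nondegeneracy condition. All these games satisfy our hypothesis.

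For variational inequalities, Ye and He [10] and Burachik and Díaz Millán [11] obtain convergence of the whole sequence from one Minty point. Their methods are centralized and need exact evaluations of a continuous operator. The stochastic method of [12] needs a Lipschitz pseudo-monotone operator and growing batches. To our knowledge, no earlier no-regret rule was known to converge to a point in every game with a Minty point, even with exact Lipschitz gradients.

Several of our ingredients come from elsewhere. Negative terms in regret bounds are central to [13], and [6], [14] combine them with lower bounds on regret. Those terms are squared one-step movements, whose summability does not force convergence. Combining restarted learners across scales is standard for adaptive regret [15], [16], and switching comparators go back to [17]. Our restart test is a version of Page's test [18]. Turning oscillation into gain is the idea behind Doob's upcrossing argument (see [19]). The use of saturating elements at many scales to dissipate energy is suggested by Prandtl–Ishlinskii hysteresis [20].

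## II. Multiscale Mirror Descent on Continuous Games

### A. Continuous Games with Concave Payoffs

**Definition 1.** A *concave game* has players $i=1,\dots,N$, nonempty compact convex action sets $\mathcal X_i\subset\mathbb R^{m_i}$, and continuous payoffs $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. Each $u_i$ is concave in $x_i$ and comes with a bounded Borel supergradient field $v_i$:
$$u_i(x_i',\mathbf x_{-i})-u_i(\mathbf x)\le\langle v_i(\mathbf x),x_i'-x_i\rangle\qquad(\mathbf x\in\mathcal X,\ x_i'\in\mathcal X_i).\tag{1}$$
A profile $\mathbf x$ is a *Nash equilibrium* if the left side of (1) is nonpositive for all $i$ and $x_i'$.

The games of [1] are those in which $v_i=\nabla_{x_i}u_i$ exists and is continuous.

### B. Multiscale Online Mirror Descent

We describe the rule for one player, with action set $\mathcal D$.

**Definition 2.** A *regularizer* is a continuous, strongly convex function $h:\mathcal D\to\mathbb R$. We scale the norm $\|\cdot\|$ so that $h$ is $1$-strongly convex, and write $\|\cdot\|_*$ for the dual norm. The *choice map* is
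$$C(y)=\arg\max_{x\in\mathcal D}\{\langle y,x\rangle-h(x)\}.$$
The regularizer is *normalized* if $\min h=0$ and $\max h\le1$.

A positive affine transformation normalizes any regularizer. Step sizes $\alpha^t>0$ are deterministic. As in [1], they are *slowly vanishing* if they are non-increasing, $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$.

Given gradient feedback $\hat v^t$, put $a^t=\alpha^t\hat v^t$. The OMD rule of [1] plays $C(y^t)$ and sets $y^{t+1}=y^t+a^t$. Our rule averages copies of OMD indexed by $k=0,1,\dots$, with scales and weights
$$\varepsilon_k=4^{-k},\qquad w_k=\tfrac78\,8^{-k}.$$
Note that $\sum_kw_k=1$ and $\sum_kw_k/\varepsilon_k=7/4$.

**Algorithm 1 (Multiscale OMD).** Fix a normalized regularizer and set $\tau_k=0$ for all $k$. In round $t=0,1,\dots$:

1. For each $k$, let $y_k^t=\sum_{s=\tau_k}^{t-1}a^s$ and $z_k^t=C(y_k^t/\varepsilon_k)$.
2. Play $x^t=\sum_kw_kz_k^t$, receive $\hat v^t$, and set $a^t=\alpha^t\hat v^t$.
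3. For each $k$, *restart* copy $k$ by setting $\tau_k=t+1$ if $t+1<4^k$ or if
$$\max_{\tau_k\le m\le t}\ \max_{x\in\mathcal D}\ \sum_{s=m}^t\langle a^s,x-z_k^s\rangle>35\,\varepsilon_k.\tag{2}$$

The restarts of copy $k$ divide time into *epochs*. Its first $4^k-1$ restarts are called *forced*. All later ones are caused by (2).

Copies with $4^k>t+1$ output $C(0)$, so only $O(\log t)$ copies need to be maintained. In general, the tests (2) take $O(t)$ linear maximizations over $\mathcal D$ per round. On a simplex, or any polytope, it suffices to keep one counter per copy and vertex $e$. The counter is updated by $r\leftarrow\max(r,0)+\langle a^t,e-z_k^t\rangle$ and cleared at restarts.

## III. Minty Points: A Weaker Criterion

### A. Definition and Properties

**Definition 3.** A profile $\mathbf p\in\mathcal X$ is a *Minty point*, with weights $\lambda_1,\dots,\lambda_N>0$, if
$$\sum_i\lambda_i\langle v_i(\mathbf x),p_i-x_i\rangle\ge0\qquad\text{for all }\mathbf x\in\mathcal X.\tag{3}$$

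The players know neither $\mathbf p$ nor the weights. The following standard duality (compare [21]) identifies (3) with the condition of [6], [7].

**Lemma 1.** *Let $g(\mathbf p,\mathbf x)$ be the left side of (3). A Minty point with the given weights exists if and only if $\max_{\mathbf p}\sum_tg(\mathbf p,\mathbf x^t)\ge0$ for every finite sequence $(\mathbf x^t)$.*

*Proof.* Necessity is clear. For sufficiency, fix a finite set $A\subset\mathcal X$. The hypothesis gives $\max_{\mathbf p}\sum_{\mathbf x\in A}\mu(\mathbf x)g(\mathbf p,\mathbf x)\ge0$ for rational probability vectors $\mu$, and hence for all probability vectors. Since $g$ is affine in $\mathbf p$, the minimax theorem gives a $\mathbf p$ with $g(\mathbf p,\cdot)\ge0$ on $A$. Thus the compact sets $\{\mathbf p:g(\mathbf p,\mathbf x)\ge0\}$ have the finite intersection property, and so have a common point. ∎

### B. Examples

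1. **Variationally stable games.** Every equilibrium is a Minty point with unit weights, under both the definition of [1] and the non-strict one of [3]. The latter covers monotone and pseudo-monotone games with continuous gradients.
2. **Nonsmooth two-player zero-sum games.** If $\mathbf p$ is a saddle point, then (1) bounds the left side of (3), with unit weights, below by $u_1(p_1,x_2)-u_1(x_1,p_2)\ge0$.
3. **Harmonic games.** These satisfy (3) with equality for suitable weights [8].

The next game shows why a single Minty point calls for a new method.

**Example 1.** Let $x_1,x_2\in[-1,1]$, $x_3\in[0,1]$, and
$$u_1=-u_2=x_1x_2x_3,\qquad u_3=-x_3^3/3.$$
Then $\langle\mathbf v(\mathbf x),\mathbf x\rangle=-x_3^3$, so the origin is a Minty point. The equilibria form the square $\{x_3=0\}$. Write $\zeta=x_1+\mathrm ix_2$ and $r=x_3$. Start with $r^0\in(0,1]$ and with $\zeta^0\ne0$ small, so that no projection is active below.

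Euclidean OMD with slowly vanishing steps $\alpha^t\le1/2$ gives
$$\zeta^{t+1}=(1-\mathrm i\alpha^tr^t)\zeta^t,\qquad r^{t+1}=(1-\alpha^tr^t)r^t.$$
If $\sum_t\alpha^tr^t$ were finite, $r^t$ would stay bounded away from zero, contradicting $\sum_t\alpha^t=\infty$. So the rotation angles vanish but have infinite sum. Meanwhile $|\zeta^t|$ has a finite positive limit. The cluster points therefore form a circle.

Extragradient with a constant step $\gamma\le1/2$ gives, with $\tilde r=r(1-\gamma r)$,
$$\zeta^+=(1-\gamma^2r\tilde r-\mathrm i\gamma\tilde r)\zeta,\qquad r^+=r-\gamma\tilde r^2.$$
Here $r^t=\Theta(1/t)$. The multiplier of $\zeta$ is nonzero, with modulus $1-O(t^{-2})$ and argument $-\Theta(1/t)$. Again the cluster points form a circle.

## IV. Convergence of Multiscale OMD to a Nash Equilibrium

Subsections A and B concern one player and an arbitrary sequence $(a^t)$.

### A. Fenchel Coupling

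Let $h^*(y)=\max_{x\in\mathcal D}\{\langle y,x\rangle-h(x)\}$. The Fenchel coupling of [1], [2] is
$$F(p,y)=h(p)-\langle y,p\rangle+h^*(y).$$
We recall its standard properties.

**Lemma 2.** *For all $p\in\mathcal D$ and all vectors $y,y',a$:*

1. $F(p,y)\ge\frac12\|C(y)-p\|^2$.
2. $0\le h^*(y+a)-h^*(y)-\langle a,C(y)\rangle\le\frac12\|a\|_*^2$.
3. $\frac12\|C(y')-C(y)\|^2\le\langle y'-y,C(y')-p\rangle+F(p,y)-F(p,y')$.
4. *If $h$ is normalized, then $h^*(0)=0$, $F(p,0)\le1$, $\operatorname{diam}\mathcal D\le\sqrt8$, and $0\le\max_{x\in\mathcal D}\langle y,x\rangle-h^*(y)\le1$.*

*Proof.* Part 1 is strong concavity of $\langle y,\cdot\rangle-h$ at its maximizer. The middle expression in part 2 equals $\max_p\{\langle a,p-C(y)\rangle-F(p,y)\}$. Taking $p=C(y)$ gives the lower bound, and part 1 gives the upper bound. The right side of part 3 equals $F(C(y'),y)$, so part 1 applies. In part 4, the diameter bound follows from part 1 with $y=0$, and the rest is immediate. ∎

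### B. Movement Lowers Regret

Fix $p\in\mathcal D$. For a finite interval $I$ of rounds, define
$$S(I)=\max_{x\in\mathcal D}\sum_{t\in I}\langle a^t,x-p\rangle,\qquad G_k(I)=\sum_{t\in I}\langle a^t,z_k^t-p\rangle,\qquad Q(I)=\sum_{t\in I}\|a^t\|_*^2.$$
The function $S$ is nonnegative and is subadditive under concatenation of intervals. Let $n_k(I)$ be the number of epochs of copy $k$ that start in $I$.

Put $\theta_k=36\varepsilon_k$. For a nonempty finite interval $W$, let
$$V_k(W)=\max\Big\{\sum_{j=1}^rS(I_j)-\theta_k(r-1)\Big\},$$
where the maximum is over all partitions of $W$ into intervals $I_1,\dots,I_r$. This is the best gain over $p$ available to a comparator that pays $\theta_k$ per switch. We have $0\le V_k(W)\le\sum_{t\in W}S(\{t\})$, so $\sum_kw_kV_k(W)$ is finite.

We first show that copy $k$ earns nearly $V_k$, apart from the cost of its restarts. We then show that the earnings of copy $k+1$ cover this cost.

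**Lemma 3.** *If $I$ is an initial segment of an epoch of copy $k$, possibly the whole epoch, then*
$$S(I)-\varepsilon_k-\frac{Q(I)}{2\varepsilon_k}\le G_k(I)\le S(I).\tag{4}$$
*For every finite interval $I$,*
$$G_k(I)\ge S(I)-\theta_k-\varepsilon_kn_k(I)-\frac{2Q(I)}{\varepsilon_k}.\tag{5}$$

*Proof.* Write $\varepsilon=\varepsilon_k$. Apply Lemma 2(2) to $y_k^t/\varepsilon$ and $a^t/\varepsilon$, and sum over an initial segment $I$. This gives
$$0\le\varepsilon h^*\Big(\frac1\varepsilon\sum_{t\in I}a^t\Big)-\sum_{t\in I}\langle a^t,z_k^t\rangle\le\frac{Q(I)}{2\varepsilon}.$$
Now (4) follows from Lemma 2(4).

Next, let $I=\{m,\dots,t\}$ lie in one epoch, and fix $x\in\mathcal D$. If $m<t$, the test (2) did not fire in round $t-1$. Hence $\sum_{s=m}^{t-1}\langle a^s,x-z_k^s\rangle\le35\varepsilon$, which also holds trivially if $m=t$. The last round satisfies
$$\langle a^t,x-z_k^t\rangle\le\sqrt8\,\|a^t\|_*\le\varepsilon+2\|a^t\|_*^2/\varepsilon.$$
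Maximizing over $x$ gives
$$G_k(I)\ge S(I)-\theta_k-2Q(I)/\varepsilon.\tag{6}$$

A general interval $I$ splits into $n_k(I)$ initial segments of epochs and at most one further piece, which lies in one epoch. Apply (4) to the former and (6) to the latter. Subadditivity of $S$ gives (5). ∎

**Lemma 4.** *For every nonempty finite interval $W$,*
$$\varepsilon_kn_k(W)\le\frac{V_{k+1}(W)}{16}+2+\frac{Q(W)}{32\varepsilon_k}.$$

*Proof.* Write $\varepsilon=\varepsilon_k$. Consider the epochs of copy $k$ that are contained in $W$ and end with an unforced restart. They are consecutive; let $M$ be their number. There are $4^k-1$ forced restarts, and at most one epoch starts in $W$ and extends beyond it. Hence $n_k(W)\le M+1/\varepsilon$.

By (2), each of these $M$ epochs $E$ splits into a possibly empty initial segment $I'$ and a final segment $I''$ with $S(I'')>G_k(I'')+35\varepsilon$. Use the upper bound in (4) on $I'$, and then the lower bound on $E$:
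$$S(I')+S(I'')\ge G_k(E)+35\varepsilon\ge34\varepsilon-\frac{Q(E)}{2\varepsilon}.$$

These segments and the two remaining ends of $W$ partition $W$ into at most $2M+2$ intervals. Since $S\ge0$ and $\theta_{k+1}=9\varepsilon$,
$$V_{k+1}(W)\ge34\varepsilon M-\frac{Q(W)}{2\varepsilon}-9\varepsilon(2M+1)=16\varepsilon M-9\varepsilon-\frac{Q(W)}{2\varepsilon}.$$
Combine this with $\varepsilon n_k(W)\le\varepsilon M+1$ and $\varepsilon\le1$. ∎

**Lemma 5.** *For every nonempty finite interval $W$,*
$$\sum_{t\in W}\langle a^t,p-x^t\rangle\le38+4Q(W)-\frac12\sum_kw_kV_k(W).\tag{7}$$

*Proof.* Sum (5) over a partition attaining $V_k(W)$. Lemma 4 and $\theta_k\le36$ then give
$$G_k(W)\ge V_k(W)-\frac{V_{k+1}(W)}{16}-38-\frac{65}{32}\,\frac{Q(W)}{\varepsilon_k}.$$
The left side of (7) equals $-\sum_kw_kG_k(W)$. Multiply the last display by $w_k$ and sum over $k$, using $w_k/16=w_{k+1}/2$, $V_0\ge0$ and $\frac{65}{32}\cdot\frac74<4$. ∎

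The negative term in (7) controls the movement of the action.

**Definition 4.** The *number of $\delta$-jumps* $J_\delta(T)$ is the largest $n$ for which there are times
$$0\le s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n<T$$
with $\|x^{t_j}-x^{s_j}\|>\delta$ for all $j$. We put $J_\delta=\sup_TJ_\delta(T)$.

A jump may take any number of rounds. By the Cauchy criterion, $(x^t)$ converges if $J_\delta<\infty$ for every $\delta>0$.

**Theorem 1.** *There is a universal constant $c>0$ such that, for every sequence $(a^t)$, every $T\ge1$ and every $\delta>0$, Algorithm 1 satisfies*
$$\max_{p\in\mathcal D}\sum_{t<T}\langle a^t,p-x^t\rangle\le39+5\sum_{t<T}\|a^t\|_*^2-c\,\delta^5J_\delta(T).\tag{8}$$

*Proof.* Fix $p$, take $W=\{0,\dots,T-1\}$, and drop $W$ from the notation. Let
$$B=1+Q+\sum_kw_kV_k.$$
The right side of (7) is at most $39+5Q-B/2$. It therefore suffices to show $J_\delta(T)\lesssim B\delta^{-5}$, where $\lesssim$ hides universal constants. The definition of $B$ and Lemma 4 give
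$$V_k\lesssim8^kB,\qquad\varepsilon_kn_k\lesssim8^kB,\qquad n_k\lesssim32^kB.\tag{9}$$

*Step 1: assign jumps to copies.* Take $J_\delta(T)$ pairs as in Definition 4, and let $\delta_k=4^k\delta/2$. Since $\sum_kw_k\delta_k<\delta$, each pair can be assigned to a copy $k$ with $\|z_k^{t_j}-z_k^{s_j}\|>\delta_k$. By the diameter bound, only indices with $\delta_k^2<8$ occur. Fix such a $k$.

The intervals $(s_j,t_j]$ are disjoint. So at most $n_k$ of the pairs assigned to $k$ have their endpoints in different epochs of that copy. Let $n$ be the number of remaining pairs assigned to $k$.

*Step 2: count jumps inside epochs.* Put $\Phi^t=\varepsilon_kF(p,y_k^t/\varepsilon_k)$. Then $\Phi^t\ge0$, and $\Phi^t\le\varepsilon_k$ at the start of each epoch. For $s<t$ in the same epoch, Lemma 2(3) gives
$$\frac{\varepsilon_k}2\|z_k^t-z_k^s\|^2\le S([s,t))+\Phi^s-\Phi^t.\tag{10}$$

Partition $W$ by beginning a new piece at each epoch start and at each endpoint of the $n$ pairs. There are at most $2n+n_k$ pieces. Each of the $n$ intervals $[s_j,t_j)$ is a piece, and it is not the last piece of its epoch.

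Sum (10) over all pieces that are not last in their epoch. The $\Phi$ terms telescope to at most $\varepsilon_k$ per epoch. Set $\rho=\varepsilon_k\delta_k^2$. Since $S\ge0$, for every $\ell\ge0$ we get
$$\frac{n\rho}2\le\sum_{\text{pieces }I}S(I)+\varepsilon_kn_k\le V_\ell+\theta_\ell(2n+n_k)+\varepsilon_kn_k.\tag{11}$$

We have $\rho/8<\varepsilon_k\le1<\theta_0$, so we can choose $\ell$ with $\rho/32<\theta_\ell\le\rho/8$. Then $8^\ell\lesssim\rho^{-3/2}$ and $\theta_\ell\le\varepsilon_k$. By (11) and (9),
$$\frac{n\rho}4\le V_\ell+2\varepsilon_kn_k\lesssim B(\rho^{-3/2}+8^k).$$
As $\rho=4^k\delta^2/4$, this reads $n\lesssim B(32^{-k}\delta^{-5}+2^k\delta^{-2})$.

*Step 3: sum over copies.* The indices that occur satisfy $4^k<6/\delta$. If there are none, then $J_\delta(T)=0$. Otherwise $\delta<6$, and
$$J_\delta(T)\lesssim B\sum_{k:\,4^k<6/\delta}\big(32^k+32^{-k}\delta^{-5}+2^k\delta^{-2}\big)\lesssim B(\delta^{-5/2}+\delta^{-5})\lesssim B\delta^{-5}.\qquad∎$$

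Because Lemma 5 holds on every interval, it also controls the ordinary, unweighted regret.

**Theorem 2.** *For non-increasing step sizes and any feedback sequence,*
$$\max_{p\in\mathcal D}\sum_{t<T}\langle\hat v^t,p-x^t\rangle\le\frac{38}{\alpha^{T-1}}+4\sum_{t<T}\alpha^t\|\hat v^t\|_*^2.$$
*In particular, let $\eta>0$ and take the slowly vanishing steps $\alpha^t=\big((t+2)\log^{1+\eta}(t+2)\big)^{-1/2}$. Then the regret against any sequence of concave payoffs with bounded supergradient feedback is $O(\sqrt{T\log^{1+\eta}T})$.*

*Proof.* Let $\gamma_0=1/\alpha^0$ and $\gamma_m=1/\alpha^m-1/\alpha^{m-1}\ge0$ for $m\ge1$. Apply (7) on $\{m,\dots,T-1\}$ and discard its last term. Multiply by $\gamma_m$ and sum over $m<T$, using $\sum_{m\le t}\gamma_m=1/\alpha^t$. The second claim follows from the supergradient inequality. ∎

### C. Convergence Analysis

Now every player runs Algorithm 1, with its own regularizer and with common step sizes. The next lemma is pathwise, so it serves for both exact and noisy feedback.

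**Lemma 6.** *Suppose that the game has a Minty point and that $\sum_t\alpha^t=\infty$. Suppose also that, for every player $i$:*

1. $\sum_t\|a_i^t\|_*^2<\infty$;
2. *the series $\sum_t\alpha^t\langle\hat v_i^t-v_i(\mathbf x^t),x_i-x_i^t\rangle$ converges for every $x_i\in\mathcal X_i$.*

*Then $\mathbf x^t$ converges to a Nash equilibrium.*

*Proof.* Let $R_i^T(x_i)=\sum_{t<T}\langle a_i^t,x_i-x_i^t\rangle$. By (8) and condition 1, each $R_i^T(x_i)$ is bounded above in $T$. By (3) and condition 2, $\sum_i\lambda_iR_i^T(p_i)$ is bounded below. Hence each $R_i^T(p_i)$ is bounded below. Applying (8) again, every player has finitely many $\delta$-jumps for every $\delta>0$. So $\mathbf x^t$ converges to some $\mathbf x^*\in\mathcal X$.

Fix $i$ and $x_i$. By (1), condition 2 and the upper bound on $R_i^T(x_i)$, the sums
$$\sum_{t<T}\alpha^t\big[u_i(x_i,\mathbf x_{-i}^t)-u_i(\mathbf x^t)\big]$$
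are bounded above. The bracket tends to $u_i(x_i,\mathbf x_{-i}^*)-u_i(\mathbf x^*)$. Since $\sum_t\alpha^t=\infty$, this limit is nonpositive. ∎

**Theorem 3.** *In a concave game with a Minty point, multiscale OMD with exact feedback $\hat v_i^t=v_i(\mathbf x^t)$ and slowly vanishing steps converges to a Nash equilibrium.*

*Proof.* Condition 1 of Lemma 6 holds because $v_i$ is bounded. The series in condition 2 is zero. ∎

**Remark 1.** As in [1], concavity can be dropped when the gradients are continuous. Replace the bracket in the proof of Lemma 6 by $\langle v_i(\mathbf x^t),x_i-x_i^t\rangle$. The limit then satisfies $\langle\mathbf v(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\le0$ for all $\mathbf x$. Under variational stability, this places $\mathbf x^*$ in the stable set.

## V. Multiscale Mirror Descent under Noisy Feedback

Write $\mathbf X^t$ for the random joint action. Let $(\mathcal F^t)$ be a filtration such that all feedback received before round $t$ is $\mathcal F^t$-measurable. Define the bias and the noise by
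$$b_i^t=\mathbb E[\hat v_i^t\mid\mathcal F^t]-v_i(\mathbf X^t),\qquad\xi_i^t=\hat v_i^t-\mathbb E[\hat v_i^t\mid\mathcal F^t].$$

**Assumption 1.** We have $\sum_t\alpha^t=\infty$, and there is $q\in(1,2]$ such that, for every $i$,
$$\sum_t\alpha^t\,\mathbb E\|b_i^t\|_*<\infty,\qquad\sum_t(\alpha^t)^q\,\mathbb E\|\hat v_i^t\|_*^q<\infty.$$

The setting of [1], which we call the *standard model*, has slowly vanishing steps, $b_i^t=0$ and $\mathbb E[\|\hat v_i^t\|_*^2\mid\mathcal F^t]\le\sigma^2$. It satisfies Assumption 1 with $q=2$. Taking $q<2$ allows noise of infinite variance.

**Theorem 4.** *Let a concave game have a Minty point with weights $\lambda_i$. Let every player run Algorithm 1 with any normalized regularizer. Under Assumption 1, $\mathbf X^t$ converges almost surely to a (random) Nash equilibrium.*

*In the standard model, the total numbers $J_{i,\delta}$ of $\delta$-jumps of the players also satisfy, for all $\delta>0$,*
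$$\frac{\sum_i\lambda_i\,\mathbb E J_{i,\delta}}{\sum_i\lambda_i}\le\frac{39+5\sigma^2\sum_t(\alpha^t)^2}{c\,\delta^5}.\tag{12}$$

*Proof.* We verify that the conditions of Lemma 6 hold almost surely. Assumption 1 gives $\sum_t\|a_i^t\|_*^q<\infty$ almost surely. Since $q\le2$, condition 1 follows.

For condition 2 we use Chow's theorem [22, Theorem 2.17]: a martingale whose increments $D^t$ satisfy $\sum_t\mathbb E|D^t|^q<\infty$ for some $q\in[1,2]$ converges almost surely. We have $\mathbb E\|\xi_i^t\|_*^q\le2^q\,\mathbb E\|\hat v_i^t\|_*^q$, and $X_i^t$ is bounded and $\mathcal F^t$-measurable. Hence the vector series $\sum_t\alpha^t\xi_i^t$ and the scalar series $\sum_t\alpha^t\langle\xi_i^t,X_i^t\rangle$ converge almost surely. Also $\sum_t\alpha^t\|b_i^t\|_*<\infty$ almost surely. On the intersection of these events, condition 2 holds for all $x_i$ at once. This proves convergence.

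In the standard model, unbiasedness and (3) give $\mathbb E\sum_i\lambda_iR_i^T(p_i)\ge0$. Multiply (8) for player $i$ by $\lambda_i$, sum over $i$ and take expectations. Letting $T\to\infty$ gives (12) by monotone convergence. ∎

**Remark 2.** Assumption 1 also covers payoff-only feedback when $\mathbf v$ is Lipschitz and the action sets have nonempty interior. The one-point estimator of [23] with radius $r^t$ plays within $O(r^t)$ of $\mathbf X^t$. It has bias $O(r^t)$ and norm $O(1/r^t)$. One may take $\alpha^t=1/(t+1)$ and $r^t$ a small multiple of $(t+1)^{-1/3}$.

The players can also keep the original OMD rule and move its actions by an arbitrarily small amount.

**Corollary 1.** *Fix $\beta\in(0,1)$. Let $Z_i^t=C_i(Y_i^t)$ and $Y_i^{t+1}=Y_i^t+a_i^t$ be plain OMD, with any regularizer and any initial score. Let $x_i^t$ be the output of Algorithm 1 fed with the same vectors $a_i^t$. Suppose that player $i$ plays*
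$$X_i^t=(1-\beta)Z_i^t+\beta x_i^t.$$
*If the concave game has a Minty point and Assumption 1 holds, then $\mathbf X^t$ converges almost surely to a Nash equilibrium.*

*Proof.* As in Theorem 4, conditions 1 and 2 of Lemma 6 hold almost surely for the played sequence. Fix such a path and drop the player index. All norms are equivalent, so condition 1 holds for the norms of both regularizers.

Let $F$ be the coupling of the regularizer used by $Z$. Lemma 2(2) gives, for every $x$,
$$\sum_{t<T}\langle a^t,x-Z^t\rangle\le F(x,Y^0)+\tfrac12\sum_t\|a^t\|_*^2.$$
So the weighted regrets of both $(Z^t)$ and $(x^t)$ are bounded above, and so is their convex combination, the weighted regret of $(X^t)$. As in Lemma 6, the last of these is bounded below at the player's Minty coordinate $p$. Since $\beta>0$, the weighted regret of $(x^t)$ at $p$ is bounded below too. By (8), $x^t$ converges. By (7), $V_\ell([0,T))$ is bounded in $T$ for each $\ell$.

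Suppose that $Z$ has $n$ $\delta$-jumps before time $T$. Cut $[0,T)$ at their endpoints into at most $2n+1$ pieces, and sum Lemma 2(3) over all pieces but the last. This gives
$$n\delta^2/2\le V_\ell([0,T))+2n\theta_\ell+F(p,Y^0).$$
Choosing $\ell$ with $\theta_\ell\le\delta^2/8$ bounds $n$ independently of $T$. So $Z^t$ converges, and hence so does $X^t$. The last paragraph of the proof of Lemma 6 shows that the joint limit is an equilibrium. ∎

In the standard model, the rate in Theorem 2 also holds for the expected regret in true payoffs, because the noise adds at most $\sqrt8\,\mathbb E\|\sum_{t<T}\xi_i^t\|_*=O(\sqrt T)$. We finish by showing that $O(\sqrt T)$ regret against all payoff sequences is incompatible with Theorem 4.

**Proposition 1.** *Consider any learning rule on $[-1,1]$ whose action converges almost surely when the feedback consists of independent uniform signs $\xi^t$. This is the one-player game $u\equiv0$ with bounded noise. Then its regret $R^T$ against the payoffs $x\mapsto\xi^tx$, observed through exact gradients, satisfies*
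$$\limsup_{T\to\infty}\frac{R^T}{\sqrt{2T\log\log T}}\ge1\quad\text{almost surely}.$$

*Proof.* The rule sees the same feedback in both situations, so $x^t\to x^\infty$ almost surely. Put $L_T=\sqrt{2T\log\log T}$ and $\Sigma_T=\sum_{t<T}\xi^t$.

A martingale $M$ with increments bounded by $\gamma$ satisfies $\limsup|M_T|/L_T\le\gamma$ almost surely. This is the standard consequence of the maximal Azuma–Hoeffding inequality along geometric times. Apply it to the increments
$$\xi^t(x^t-r)\,\mathbf 1\{|x^t-r|\le\gamma\}$$
for all rational $r$ and rational $\gamma>0$. On each path, choose $r$ with $|r-x^\infty|<\gamma$, so that the indicator is eventually one. Then
$$\limsup_T\Big|\sum_{t<T}\xi^t(x^t-x^\infty)\Big|\Big/L_T\le2\gamma.$$
Since $\gamma$ is arbitrary, $R^T=|\Sigma_T|-x^\infty\Sigma_T+o(L_T)$. By the law of the iterated logarithm, both $1$ and $-1$ are limit points of $\Sigma_T/L_T$. Along one of the two corresponding subsequences, $x^\infty\Sigma_T\le0$. ∎

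## VI. Conclusion and Future Work

Zhou et al. [1] asked whether mirror descent can converge beyond variationally stable games. Once OMD is averaged over restarted copies, one weighted Minty point gives almost sure convergence to a single equilibrium. No smoothness of the game or conformity of the choice map is needed.

Several questions remain. The bound (12) limits how often play moves, but it does not give a last-iterate rate, and we do not claim that its exponent is optimal. A gap of about $\sqrt{\log T}$ separates Theorem 2 from Proposition 1. Finally, it would be useful to find a cheaper restart test for general convex sets, and to allow the players unrelated step-size sequences.

## References

[1] Z. Zhou, P. Mertikopoulos, A. L. Moustakas, N. Bambos, and P. Glynn, "Mirror descent learning in continuous games," *IEEE CDC*, 2017.

[2] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Mathematical Programming*, vol. 173, 2019.

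[3] Y.-G. Hsieh, K. Antonakopoulos, and P. Mertikopoulos, "Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium," *COLT*, 2021.

[4] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, and P. Mertikopoulos, "No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation," *NeurIPS*, 2022.

[5] J.-H. Kim and A. Alacaoglu, "Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities," arXiv:2609.15257, 2026.

[6] I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm, "On last-iterate convergence beyond zero-sum games," *ICML*, 2022.

[7] N. Zhou, J. Dong, and B. Wang, "Pointwise convergence in games with conflicting interest," arXiv:2505.15454, 2025.

[8] D. Legacci, P. Mertikopoulos, C. Papadimitriou, G. Piliouras, and B. Pradelski, "No-regret learning in harmonic games: Extrapolation in the face of conflicting interests," *NeurIPS*, 2024.

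[9] J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono, and J. Ziani, "Linear last-iterate convergence rates for optimistic learning in harmonic games," arXiv:2610.18560, 2026.

[10] M. Ye and Y. He, "A double projection method for solving variational inequalities without monotonicity," *Computational Optimization and Applications*, vol. 60, 2015.

[11] R. S. Burachik and R. Díaz Millán, "A projection algorithm for non-monotone variational inequalities," arXiv:1609.09569, 2016.

[12] R. I. Boţ, P. Mertikopoulos, M. Staudigl, and P. T. Vuong, "Forward-backward-forward methods with variance reduction for stochastic variational inequalities," arXiv:1902.03355, 2019.

[13] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire, "Fast convergence of regularized learning in games," *NeurIPS*, 2015.

[14] I. Anagnostides, G. Farina, I. Panageas, and T. Sandholm, "Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games," arXiv:2203.12074, 2022.

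[15] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," *ICML*, 2009.

[16] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

[17] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[18] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[19] G. Shafer and V. Vovk, *Probability and Finance: It's Only a Game!* Wiley, 2001.

[20] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*. Springer, 1996.

[21] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," preprint, 2025.

[22] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[23] M. Bravo, D. Leslie, and P. Mertikopoulos, "Bandit learning in concave $N$-person games," *NeurIPS*, 2018.
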